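\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\esp}{\operatorname{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dhe}{d_{\mathrm{H}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\title{When is a Wishart-type matrix Gaussian?}
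\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be a $d\times n$ matrix with independent entries $X_{ij}\sim N(0,b_{ij}^2)$. The fourth-moment quantities $s_{il}=\sum_j b_{ij}^2b_{lj}^2$ govern the known bounds on the norm of $XX^T-\esp XX^T$. We ask when they govern its whole distribution, that is, when this matrix is close to the Gaussian matrix with independent entries and the same variances. We show that for every variance profile the total variation distance between the two is, up to universal constants, $1\wedge\sqrt{\tau_3+\tau_4}$, where
\[
\tau_r=\sum_{i_1,\dots,i_r}\frac{\big(\sum_j b_{i_1j}^2\cdots b_{i_rj}^2\big)^2}{s_{i_1i_2}s_{i_2i_3}\cdots s_{i_ri_1}}.
\]
There is no assumption on the profile and no logarithmic loss, and the result holds for any subset of the entries. The proof rests on integration by parts along stopped walks of unbounded length and on a multiscale induction for the Fisher information.
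\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a $d\times n$ matrix with entries $X_{ij}=b_{ij}g_{ij}$, where $b_{ij}\ge0$ and the $g_{ij}$ are independent standard Gaussian variables. The Wishart-type matrix
\[
W=XX^T-\esp XX^T
\]
is the error made in estimating a covariance from independent samples that are not identically distributed. Its norm was bounded by Cai, Han and Zhang \cite{CHZ} and by Bandeira, Boedihardjo and van Handel \cite{BBvH}. Santos \cite{Santos} refined these bounds by means of the fourth-moment parameters
\[
\sigma_\infty^2=\max_i\sum_{l\ne i}s_{il},\qquad
\tilde\sigma_\infty^2=\max_{i\ne l}s_{il},\qquad\text{where}\quad
s_{il}=\sum_{j\in[n]}b_{ij}^2b_{lj}^2 .
\]

These parameters also belong to another random matrix. The entries $(W_{il})_{i\le l}$ are uncorrelated and have variances $(1+\delta_{il})s_{il}$. Let $G$ be the symmetric matrix whose entries $(G_{il})_{i\le l}$ are \emph{independent} centered Gaussians with these variances. Then $\sigma_\infty$ and $\tilde\sigma_\infty$ are exactly the two parameters in the bound of Bandeira and van Handel \cite{BvH} for the off-diagonal part of $G$. This suggests a question that goes beyond norms: \emph{for which profiles $(b_{ij})$ is $W$ statistically indistinguishable from $G$?} For such a profile, any statement in probability about the eigenvalues or eigenvectors of the Wigner-type matrix $G$ holds for $W$ as well.

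When $b_{ij}=1$, the answer is $n\gg d^3$. This is due to Jiang and Li \cite{JL} and to Bubeck, Ding, Eldan and R\'acz \cite{BDER}; see also \cite{BG,RR,Meyer}. When $b_{ij}=b_j$ and the diagonal is deleted, the threshold was found by Brennan, Bresler and Huang \cite{BBH2}, following Eldan and Mikulincer \cite{EM}. Subsets of entries with $b_{ij}=1$ were studied in \cite{BBH1}, where triangles and $4$-cycles were shown to determine the threshold under additional conditions. In all these works the rows of $X$ are identically distributed. To our knowledge, general profiles have not been considered.

We answer the question for all profiles. Let $\cE$ be a nonempty set of unordered pairs $il$ with $s_{il}>0$, where $i=l$ is allowed, and write $W_\cE=(W_{il})_{il\in\cE}$. Taking all such pairs gives the whole matrix, since the other entries of $W$ and $G$ vanish. Taking those with $i\neq l$ gives the off-diagonal part. Define the parameters
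\begin{align*}
&\bullet\ \tau_3=\sum_{i,k,l}\frac{\big(\sum_j b_{ij}^2b_{kj}^2b_{lj}^2\big)^2}{s_{ik}s_{kl}s_{li}};\\
&\bullet\ \tau_4=\sum_{i,k,l,m}\frac{\big(\sum_j b_{ij}^2b_{kj}^2b_{lj}^2b_{mj}^2\big)^2}{s_{ik}s_{kl}s_{lm}s_{mi}}.
\end{align*}
The indices need not be distinct, and the sums run over the tuples for which all pairs in the denominator lie in $\cE$. We write $\dtv$ and $\dhe$ for the total variation and Hellinger distances.

\begin{thm}\label{thm:main}
For all $d,n$, every profile $(b_{ij})$ and every $\cE$,
\[
\dtv(W_\cE,G_\cE)\asymp\dhe(W_\cE,G_\cE)\asymp 1\wedge\sqrt{\tau_3+\tau_4}.
\]
Moreover,
\[
\dtv(W_\cE,G_\cE)\ge 1-C(\tau_3+\tau_4)^{-1/17}.
\]
All constants are universal.
\end{thm}

Thus, along any sequence of profiles, the distance tends to $0$ if and only if $\tau_3+\tau_4\to0$, and it tends to $1$ if $\tau_3+\tau_4\to\infty$. Neither parameter can be dropped, even for the whole matrix (Example \ref{exa:design}). The case $b_{ij}=b_j$ confirms a conjecture made in \cite[Remark 2.5]{BBH2}.

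Up to constants, $\tau_3$ and $\tau_4$ are the squared Hilbert--Schmidt norms of the third and fourth cumulant tensors of the standardized entries. For a single entry, Theorem \ref{thm:main} is therefore an instance of the optimal fourth moment theorem of Nourdin and Peccati \cite{NP}. Multivariate fourth moment theorems such as \cite{NPS} involve the \emph{trace} of the fourth cumulant tensor. This trace can diverge while the distance tends to zero (Example \ref{exa:hub}).

\subsection{Main ideas of the proof}

We bound the Fisher information of a slight perturbation of the standardized matrix, relative to the Gaussian. As in \cite{NP}, repeated Gaussian integration by parts produces cumulants and a remainder. Each comes with derivatives of a test function. We remove these derivatives by splitting the columns into independent groups and spending the score of one group on each derivative. The use of scores of independent summands is classical, see \cite{JB}.

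Unequal variances cause two difficulties. First, a single column can act as a spike of constant strength. Then the trivial bound on the remainder loses a power of $d$ at every fixed order of the expansion (Example \ref{exa:product}). So we must show that little can be learned about one column from the whole sum. If the other columns were independent Gaussian noise, information percolation \cite{AB,PW} would give a bound by a sum over paths. We prove a bound of that form for the actual, dependent noise by expanding along walks that stop when they meet themselves. Averaging over the ways of assigning groups to steps reduces the cost of a walk of length $r$ from $r^r$ to $C^r$. The remainders are then added column by column, as the spikes are in \cite{BBH2}.

Second, we need each entry to have bounded Fisher information given all the others. One variable $g_{ij}$ may strongly influence a large set of entries, and then conditioning on the other rows loses too much. In the spirit of the rearrangement in \cite{LvHY}, we give each row a scale. Rows of comparable or lower scale are handled by linear algebra, and rows of higher scale by stopped walks. Since the walks themselves need Fisher information bounds, the argument is a downward induction on the scale.

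\subsection{Outline of the paper}
Section \ref{sec:proofs} proves the upper bound in Theorem \ref{thm:main}. Section \ref{sec:examples} contains examples and a comparison with earlier results. The lower bounds are proved in Section \ref{sec:lower}.

\bigskip
\textit{Notation.} The letters $C,c$ denote universal positive constants, which may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The Euclidean, operator and Schatten norms are $|\cdot|$, $\norm{\cdot}$ and $\norm{\cdot}_{S_p}$. The entrywise product is $\circ$, the standard basis is $(\mathbf e_i)$, and $\one$ is the vector of ones. We normalize $\dhe^2=\int(\sqrt p-\sqrt q)^2$. Then $\dhe^2/2\le\dtv\le\dhe$, and $\dhe^2$ is at most the relative entropy. A test function is a smooth function that is bounded together with each of its derivatives.

\section{Proofs}\label{sec:proofs}

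\subsection{Preliminaries}

We use freely Gaussian integration by parts, Gaussian concentration and the Gaussian logarithmic Sobolev inequality. We also need the following norm bound.

\begin{thm}[{\cite[Theorem 2.1]{CHZ}}]\label{thm:chz}
Let $B$ have $m$ rows and independent centered Gaussian entries. Let $\sigma_R^2$, $\sigma_C^2$ and $\sigma_*^2$ be the largest row sum, column sum and entry of its matrix of variances. Then
\[
\esp\norm{BB^T-\esp BB^T}\lesssim\sigma_R\sigma_C+\sigma_C^2+\sigma_R\sigma_*\sqrt{\log m}+\sigma_*^2\log m .
\]
\end{thm}

\subsubsection*{Normalization}
We view $\cE$ as a graph with loops on the set of rows, and we discard isolated vertices. A walk of length $r$ is a sequence $\omega=(\omega_0,\dots,\omega_r)$ whose steps $e_t=\omega_{t-1}\omega_t$ lie in $\cE$. For a symmetric matrix $M$, put $M(\omega)=\prod_tM(\omega_{t-1},\omega_t)$. On functions on $\real^\cE$, put $\partial_\omega=\partial_{e_1}\cdots\partial_{e_r}$.

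Define symmetric matrices with nonnegative entries by
\[
A_j(i,l)=\sqrt{1+\delta_{il}}\,\frac{b_{ij}b_{lj}}{\sqrt{s_{il}}}\quad(il\in\cE),\qquad
P_{jj'}=A_j\circ A_{j'},\qquad P_j=P_{jj},
\]
with $A_j(i,l)=0$ for $il\notin\cE$. Let $Y_j\in\real^\cE$ have coordinates
\[
Y_j(il)=A_j(i,l)g_{ij}g_{lj}\quad(i\ne l),\qquad
Y_j(ii)=\tfrac12A_j(i,i)(g_{ij}^2-1).
\]
Then $F=\sum_jY_j$ is the vector $W_\cE$ with standardized coordinates. We must compare it with a standard Gaussian vector $Z\in\real^\cE$. The variance of $Y_j(il)$ is $p_j(il)=P_j(i,l)/(1+\delta_{il})$, and $\sum_jp_j(e)=1$. If $U-Y_j$ does not involve column $j$, then
\begin{equation}\label{eq:chain}
\frac{\partial}{\partial g_{ij}}h(U)=\sum_mA_j(i,m)\,g_{mj}\,\partial_{im}h(U).
\end{equation}
Put
\[
T_r=\sum_{j,j'}\Tr P_{jj'}^r=\sum_{\omega\text{ closed of length }r}\Big(\sum_jA_j(\omega)\Big)^2,\qquad T=T_3+T_4 .
\]
Then $\tau_r\le T_r\le2^r\tau_r$. The upper bound in Theorem \ref{thm:main} thus reads $\dhe(F,Z)^2\lesssim T$.

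\emph{In the rest of this section we assume, as we may, that $T$ is smaller than a sufficiently small universal constant.} In particular, $T_r\le\sum_{j,j'}\norm{P_{jj'}}_{S_4}^r\le T_4$ for $r\ge4$. We fix
\[
\alpha=10^{-4},\qquad Q=\alpha^{-2}.
\]

\subsubsection*{Scales}
The scale of a vertex $v$ and of an edge $il$ are defined by
\[
\frac1{N_v}=\sum_{j,j'}\big(P_{jj'}^3+P_{jj'}^4\big)(v,v),\qquad N_{il}=N_i\vee N_l .
\]
Since $\sum_vN_v^{-1}=T$, all scales are at least $1/T$. So any fixed positive power of a scale absorbs any universal constant, a fact we use without comment. We also have
\begin{equation}\label{eq:scales}
\begin{gathered}
\#\{v:N_v\le x\}\le Tx,\qquad\sum_{e\in\cE}N_e^{-2}\le T^2,\\
P_j(i,l)\le N_{il}^{-1/4},\qquad P_j(v,v)\le N_v^{-1/3}.
\end{gathered}
\end{equation}

Loops will carry an extra weight. Let $\hat P_{jj'}$ be $P_{jj'}$ with each entry $(v,v)$ multiplied by $N_v^{1/12}$. Put $\hat P_j=\hat P_{jj}$ and $\lambda_j=\norm{\hat P_j}_{S_4}$. By \eqref{eq:scales}, $\hat P_j(v,v)^4\le P_j(v,v)^3$, so $\lambda_j\le(\Tr P_j^4)^{1/4}+(\Tr P_j^3)^{1/4}$. Also $\hat P_{jj'}\le(\hat P_j+\hat P_{j'})/2$ entrywise. Hence
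\begin{equation}\label{eq:lambda}
\sum_j\lambda_j^4\le8T,\qquad\norm{\hat P_{jj'}}\le\lambda_j\vee\lambda_{j'} .
\end{equation}

\subsubsection*{Groups of columns}
All intervals below are dyadic subintervals of $[0,1)$.

\begin{lemma}\label{lem:labels}
There are labels $u_1,\dots,u_n\in[0,1)$ such that $\sum_{j:u_j\in I}p_j(e)\ge|I|/2$ for every edge $e$ and every interval with $|I|\ge N_e^{-1/100}$.
\end{lemma}

\begin{proof}
Choose the labels independently and uniformly. By \eqref{eq:scales} and Chernoff's bound, a pair $(e,I)$ fails with probability at most $\exp(-|I|N_e^{1/4}/8)$. For a given $e$ there are at most $2N_e^{1/100}$ intervals. The total probability of failure is therefore at most $\sum_eN_e^{-2}<1$.
\end{proof}

Fix such labels. Let $(\xi_e)_{e\in\cE}$ be independent Gaussian white noises on $[0,1)$, independent of $X$, with $\xi_e(I)\sim N(0,|I|N_e^{-6})$. For $x\ge0$ put
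\[
V_I^x=\sum_{j:u_j\in I}Y_j+\big(\xi_e(I)1_{\{N_e>x\}}\big)_{e\in\cE},\qquad V_I=V_I^0 .
\]
The parameter $x$ will only serve to remove the noise. By \emph{the variables in $I$} we mean the columns labelled in $I$ and the restrictions of the noises to $I$.

\subsubsection*{Scores}
For a random vector $V\in\real^\cE$, let $\cI_e(V)\in[0,\infty]$ be the least constant such that
\[
|\esp\partial_eh(V)|^2\le\cI_e(V)\esp h(V)^2
\]
for all test functions $h$. If it is finite, the Riesz theorem gives a unique square integrable function $\zeta_e(V)$ of $V$ with
\[
\esp\partial_eh(V)=\esp\zeta_e(V)h(V),\qquad\esp\zeta_e(V)^2=\cI_e(V).
\]
Let $V=V_I^x$. For each vertex $v$, the law of $V$ is invariant under changing the signs of all coordinates $vm$ with $m\ne v$. By uniqueness, $\zeta_e(V)$ changes sign exactly when coordinate $e$ does. If $e\ne f$ are not both loops, some $v$ changes the sign of exactly one of them. Thus, whenever both scores exist,
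\begin{equation}\label{eq:orth}
\esp\zeta_e(V)\zeta_f(V)=0\qquad\text{if $e\ne f$ are not both loops.}
\end{equation}

\subsection{The upper bound}

Two propositions carry the proof. The first says that a group of columns has the Fisher information of a Gaussian vector of variance $|I|$, up to a constant.

\begin{propo}\label{prop:fisher}
We have $\cI_e(V_I)\le C/|I|$ whenever $|I|\ge N_e^{-\alpha}$. Moreover, $\dtv(F,V_{[0,1)})\le T^2$.
\end{propo}

The second says that two groups suffice to hide a column.

\begin{propo}\label{prop:column}
Let $j\in[n]$, and let $I_1,I_2$ be distinct intervals of length $1/16$ that do not contain $u_j$. Then the matrix
\[
K(k,l)=\esp\Big(\esp\big[g_{kj}g_{lj}\,\big|\,Y_j+V_{I_1}+V_{I_2}\big]\Big)^2
\]
satisfies $\norm K\le30$.
\end{propo}

We first deduce the upper bound from these propositions.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
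Let $U=V_{[0,1)}$, and let $h=(h_e)_{e\in\cE}$ be a vector of test functions. For a walk of length $r$, write $D_\omega h=\partial_{e_2}\cdots\partial_{e_r}h_{e_1}$. We have
\[
2\langle Y_j,h\rangle=\sum_{i,l}A_j(i,l)(g_{ij}g_{lj}-\delta_{il})h_{il}.
\]
By \eqref{eq:chain}, every test function $\varphi$ satisfies
\[
\esp g_{ij}g_{lj}\varphi(U)=\delta_{il}\esp\varphi(U)+\sum_mA_j(l,m)\esp g_{ij}g_{mj}\partial_{lm}\varphi(U).
\]
Apply this identity seven times and sum over $j$. The closed walks of length two contribute $2\esp\operatorname{div}h(U)$. Hence
\begin{equation}\label{eq:expansion}
\begin{split}
2\esp\big[\langle F,h(U)\rangle-\operatorname{div}h(U)\big]
={}&\sum_{r=3}^7\ \sum_{\substack{\omega\text{ closed}\\ \text{of length }r}}\Big(\sum_jA_j(\omega)\Big)\esp D_\omega h(U)\\
&+\sum_j\ \sum_{\omega\text{ of length }8}A_j(\omega)\esp g_{\omega_0j}g_{\omega_8j}D_\omega h(U).
\end{split}
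\end{equation}

Let $r\le8$, and let $J_2,\dots,J_r$ be distinct intervals of length $1/16$. Let $c_\omega$ be square integrable functions of the variables outside these intervals. We claim that
\begin{equation}\label{eq:short}
\Big|\esp\sum_{\omega\text{ of length }r}c_\omega D_\omega h(U)\Big|^2\lesssim\Big(\sum_\omega\esp c_\omega^2\Big)\esp|h(U)|^2 .
\end{equation}
Indeed, inside the expectation we may replace $D_\omega h(U)$ by $h_{e_1}(U)\prod_{t=2}^r\zeta_{e_t}(V_{J_t})$. These products of scores have bounded second moments by Proposition \ref{prop:fisher}. Two distinct walks with the same $(\omega_0,\omega_1)$ leave a common vertex, at some time, along different edges. These edges are not both loops, so the two products are orthogonal by \eqref{eq:orth}. The Cauchy--Schwarz inequality, applied to the expectation and the sum over $(\omega_0,\omega_1)$, gives \eqref{eq:short}.

By \eqref{eq:short}, the closed walks in \eqref{eq:expansion} contribute at most $C(T\esp|h(U)|^2)^{1/2}$. In the remaining sum, fix $j$ and choose nine distinct intervals $I_1,I_2,J_2,\dots,J_8$ of length $1/16$ that do not contain $u_j$. The vector $U-Y_j-V_{I_1}-V_{I_2}$ is independent of column $j$ and of the variables in $I_1\cup I_2$. We may therefore apply \eqref{eq:short} with
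\[
c_\omega=A_j(\omega)\esp\big[g_{\omega_0j}g_{\omega_8j}\,\big|\,Y_j+V_{I_1}+V_{I_2}\big].
\]
Since $P_j^8$ is positive semidefinite, Proposition \ref{prop:column} gives
\[
\sum_\omega\esp c_\omega^2=\Tr(P_j^8K)\le30\Tr P_j^8\le30\lambda_j^8 .
\]
We take square roots and sum over $j$ using \eqref{eq:lambda}. The remainder in \eqref{eq:expansion} is thus at most $CT(\esp|h(U)|^2)^{1/2}$.

The vector $U$ has a smooth positive density $f$, with $\zeta(U)=-\nabla\log f(U)$, and covariance $\Sigma=\diag(1+N_e^{-6})$. Integrating by parts in the Gaussian vector $U-F$, we see that the left side of \eqref{eq:expansion} equals $2\esp\langle U-\Sigma\zeta(U),h(U)\rangle$. As $h$ is arbitrary,
\[
\esp|U-\Sigma\zeta(U)|^2\lesssim T .
\]
By the logarithmic Sobolev inequality, the relative entropy of $U$ with respect to $N(0,\Sigma)$ is at most $\frac12\esp|\Sigma^{-1/2}(U-\Sigma\zeta(U))|^2\lesssim T$. The relative entropy of $N(0,\Sigma)$ with respect to $Z$ is at most $\sum_eN_e^{-12}\le T$. Finally, $\dhe(F,U)^2\le2T^2$ by Proposition \ref{prop:fisher}. The triangle inequality gives $\dhe(F,Z)^2\lesssim T$.
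\end{proof}

\subsection{Stopped walks}

Fix a vertex $k$ and a set of vertices $R$, which may contain $k$. A walk started at $k$ is \emph{stopped} at the first time $t\ge1$ at which
\[
\omega_t\in R,\qquad\text{or}\qquad\omega_t\in\{\omega_0,\dots,\omega_{t-2}\},\qquad\text{or}\qquad N_{\omega_t}\le t^Q .
\]
Let $\cW_r=\cW_r(k,R)$ be the set of walks of length $r$ that are stopped at time $r$. It is empty for $r>2d$. We record four properties.

First, let $\psi$ be a square integrable function of the Gaussian variables in the rows of $R$, and suppose that $U-Y_j$ does not involve column $j$. As long as a walk is not stopped, we can integrate by parts in $g_{vj}$, where $v$ is its last vertex, without differentiating $\psi$. By \eqref{eq:chain},
\begin{equation}\label{eq:stopped}
\sum_mA_j(k,m)\esp\psi g_{mj}\partial_{km}h(U)=\sum_{r\ge1}\sum_{\omega\in\cW_r}A_j(\omega)\esp\psi g_{\omega_rj}\partial_\omega h(U).
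\end{equation}

Second, consider the three reasons for stopping. For a symmetric matrix $M$ with nonnegative entries, they give
\begin{equation}\label{eq:weights}
\sum_{\substack{\omega\in\cW_r\\ \omega_r=v}}M(\omega)\le M^r(k,v)\Big(1_{\{v\in R\}}+\frac{r^Q}{N_v}\Big)+\sum_{q=2}^rM^{r-q}(k,v)M^q(v,v).
\end{equation}
We will combine this with
\begin{equation}\label{eq:l2}
\sum_vN_v^{-2}\le T^2,\qquad\sum_vM^q(v,v)^2\le\norm M_{S_4}^{2q}\quad(q\ge2).
\end{equation}

Third, a walk that makes a step at time $t$ was not stopped at time $t-1$. Hence $t\le2N_{e_t}^{1/Q}$. In particular,
\begin{equation}\label{eq:loops}
\Lambda(\omega)P_{jj'}(\omega)\le\hat P_{jj'}(\omega),\qquad\text{where}\quad\Lambda(\omega)=\prod_{t:\,e_t\text{ is a loop}}t^2,
\end{equation}
and this inequality holds factor by factor.

Fourth, delete the loops from a stopped walk. What remains is a self-avoiding path from $k$, possibly followed by one step to an earlier vertex. Its edges are distinct, except that the last two may coincide. It is determined by the multiset of its edges, up to the direction in which the final cycle is traversed.

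\begin{lemma}\label{lem:long}
Let $x\ge0$, $r\ge1$, $a>0$, and let $I$ be an interval. Suppose that every edge $f$ used by a walk in $\cW_r$ satisfies
\[
\cI_f(V_J^x)\le a|I|/|J|\qquad\text{for all $J\subset I$ with }|J|\ge|I|N_f^{-3/Q}.
\]
Let $U=U'+V_I^x$, where $U'$ and the square integrable variables $c_\omega$ are functions of the variables outside $I$. Then, for every test function $h$,
\[
\Big|\esp\sum_{\omega\in\cW_r}c_\omega\partial_\omega h(U)\Big|^2\le(Ca)^r\Big(\sum_{\omega\in\cW_r}\Lambda(\omega)\esp c_\omega^2\Big)\esp h(U)^2 .
\]
\end{lemma}

\begin{proof}
At the cost of a factor $2^r$, we may restrict to the walks whose loops occur at a given set of times. Let $H$ be the set of times $t>\sqrt r$ at which there is no loop, and let $q=|H|$. Put $m_t=r$ for $t\in H$ and $m_t=t^2$ otherwise. Then $m_t\le t^2$ and $\sum_t1/m_t<4$. Placing intervals in order of decreasing length, we find disjoint $J_1,\dots,J_r\subset I$ with
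\[
\frac{|I|}{8m_t}<|J_t|\le\frac{|I|}{4m_t}.
\]
The intervals $J_t$ with $t\in H$ have the same length. Moreover, $8m_t\le32N_{e_t}^{2/Q}\le N_{e_t}^{3/Q}$. So for every permutation $\pi$ of $[r]$ that fixes the points outside $H$, we can define
\[
\zeta_{\omega,\pi}=\prod_{t=1}^r\zeta_{e_t}\big(V^x_{J_{\pi(t)}}\big),\qquad\zeta_\omega=\frac1{q!}\sum_\pi\zeta_{\omega,\pi}.
\]
By independence, $\esp c_\omega\partial_\omega h(U)=\esp c_\omega\zeta_\omega h(U)$ and
\[
\esp\zeta_{\omega,\pi}^2\le\prod_t8am_t\le(8a)^r\,r^q\,r^{\sqrt r}\,\Lambda(\omega).
\]

By \eqref{eq:orth}, $\zeta_{\omega,\pi}$ and $\zeta_{\omega',\pi'}$ are orthogonal unless they attach the same edge to $J_t$ for every time $t$ without a loop. We use the fourth property above twice. For a fixed $\omega$, each $\pi$ is compatible in this sense with at most two permutations $\pi'$. Since $r^q/q!\le e^r$ and $r^{\sqrt r}\le e^r$, we get
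\[
\esp\zeta_\omega^2\le\frac2{q!}(8a)^rr^qr^{\sqrt r}\Lambda(\omega)\le2(8e^2a)^r\Lambda(\omega).
\]
Also, $\zeta_\omega$ is orthogonal to $\zeta_{\omega'}$ for all but at most one $\omega'\ne\omega$. Therefore
\[
\esp\Big(\sum_\omega c_\omega\zeta_\omega\Big)^2\le2\sum_\omega\esp c_\omega^2\,\esp\zeta_\omega^2 ,
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We can now deduce Proposition \ref{prop:column} from Proposition \ref{prop:fisher}.

\begin{proof}[Proof of Proposition \ref{prop:column}]
Put $U_0=Y_j$, $U_1=U_0+V_{I_1}$ and $U_2=U_1+V_{I_2}$. Let
\[
K_i(k,l)=\esp\big(\esp[g_{kj}g_{lj}\mid U_i]\big)^2 .
\]
These matrices are symmetric with entries in $[0,3]$, and $K=K_2$.

Let $i\in\{1,2\}$ and $k\ne l$. Integrate by parts in $g_{kj}$, and use \eqref{eq:stopped} with $R=\{l\}$ and $\psi=g_{lj}$. This gives
\[
\esp g_{kj}g_{lj}h(U_i)=\sum_{r\ge1}\esp\sum_{\omega\in\cW_r}c_\omega\partial_\omega h(U_i),\qquad
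c_\omega=A_j(\omega)\esp[g_{\omega_rj}g_{lj}\mid U_{i-1}].
\]
By Proposition \ref{prop:fisher}, Lemma \ref{lem:long} applies on $I_i$ with a universal $a$. Take the supremum over $h$ with $\esp h(U_i)^2\le1$. Using \eqref{eq:loops} and $(\sum_{r\ge1}y_r)^2\le\sum_{r\ge1}2^ry_r^2$, we obtain
\[
K_i(k,l)\le\sum_{r\ge1}C^r\sum_{\omega\in\cW_r}\hat P_j(\omega)K_{i-1}(\omega_r,l).
\]
Choose a universal $C'$ with $C^rr^Q\le(C')^r$ for all $r\ge1$, and put
\[
\cR=\sum_{r\ge0}(C'\hat P_j)^r,\qquad\ell(v)=\frac1{N_v}+\sum_{q\ge2}(C'\hat P_j)^q(v,v).
\]
By \eqref{eq:lambda} and \eqref{eq:l2}, $\norm\cR\le2$ and $|\ell|\le1$. By \eqref{eq:weights}, we have entrywise
\[
K_i\le3\cR+\cR\diag(\ell)K_{i-1}.
\]
This also holds on the diagonal, since $\cR(k,k)\ge1$. Taking $i=1$ and transposing gives $K_1\le3\cR+3\one(\cR\ell)^T$. Substituting this into the case $i=2$ gives
\[
K_2\le3\cR+3\cR\diag(\ell)\cR+3(\cR\ell)(\cR\ell)^T .
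\]
The operator norm is monotone on matrices with nonnegative entries, so $\norm{K_2}\le30$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fisher}}

The next lemma is the inductive step. To move the entry $kl$, we move row $k$ in a direction that preserves the other entries $km$ with $m\in R$. Stopped walks then account for the entries $km$ with $m\notin R$.

\begin{lemma}\label{lem:step}
Let $x\ge0$, and let $e=kl$ be an edge with $N:=N_e=N_k$. Let $|I|\ge N^{-4\alpha}$, and let $R$ be a set of at most $N^{1+2\alpha}$ vertices that contains $k$ and $l$. Suppose that every edge $f$ with an endpoint outside $R$ satisfies
\begin{equation}\label{eq:hyp}
\cI_f(V_J^x)\le N^{80\alpha}/|J|\qquad\text{whenever }|J|\ge|I|N_f^{-4/Q}.
\end{equation}
Put $\rho=1+|I|^{-2}\sqrt{|R|/N}$. Then there is a function $\chi$ of $(g_{ij})$ with values in $[0,1]$ such that $\prob(\chi\ne1)\le N^{-6}$ and, for every test function $h$,
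\begin{equation}\label{eq:chi}
|\esp\chi\,\partial_eh(V_I^x)|^2\le\frac{C\rho}{|I|}\esp h(V_I^x)^2 .
\end{equation}
If moreover $N>x$, then $\cI_e(V_I^x)\le C_0\rho/|I|$, with $C_0$ universal.
\end{lemma}

\begin{proof}
Note that $\rho\le2N^{9\alpha}$. Split $I$ into its halves $I'$ and $I''$, and put $\lambda=N^{-1/20}$.

\textit{Step 1: choice of columns.} Let $\cC$ be the set of columns $j$ such that
\[
u_j\in I',\qquad\lambda_j\le\lambda,\qquad P_j^4(k,k)\le\lambda^4/N .
\]
By \eqref{eq:lambda} and the definition of $N_k$, the last two conditions exclude at most $2N^{1/5}$ columns. Each of these has $p_j(km)\le N^{-1/4}$. So Lemma \ref{lem:labels} gives, for every neighbor $m$ of $k$,
\[
\eta_m:=\sum_{j\in\cC}P_j(k,m)\ge|I|/4-2N^{-1/20}\ge|I|/8 .
\]
Let $R'$ be the set of neighbors of $k$ in $R$. It contains $l$, and it contains $k$ if $kk\in\cE$. The matrix
\[
B=\big(A_j(k,m)g_{mj}\big)_{m\in R',\,j\in\cC}
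\]
has independent Gaussian entries.

\textit{Step 2: rescaling $B$.} Put $q_{mj}=P_j(k,m)/\eta_m$ and $\Gamma=qq^T$. Since $\sum_mP_j(k,m)P_{j'}(k,m)=P_{jj'}^2(k,k)$, we have
\[
\norm\Gamma^2\le\norm{q^Tq}_{S_2}^2\le(8/|I|)^4\sum_{j,j'}P_{jj'}^2(k,k)^2\le(8/|I|)^4/N .
\]
Let $L$ be a large universal constant. Then $L\norm\Gamma\le1/2$, so the equation $y=\one+L\Gamma y$ has a solution with positive entries and $|y|\le2\sqrt{|R|}$. The equation then gives $y_m\lesssim L\rho$. Put
\[
z_j=\Big(1+L\sum_mq_{mj}y_m\Big)^{-1}\le1 .
\]
The array $(y_mq_{mj}z_j)$ has column sums at most $1/L$. Since $\sum_jq_{mj}=1$, Jensen's inequality shows that its row sums are at least $y_m/(1+L(\Gamma y)_m)=1$. Choose $\tilde y_m\le y_m$ so that the row sums of $(\tilde y_mq_{mj}z_j)$ equal $1$. This array is the variance profile of
\[
\tilde B=\diag\big(\sqrt{\tilde y_m/\eta_m}\big)\,B\,\diag\big(\sqrt{z_j}\big),
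\]
and its entries are at most $CL\rho N^{-1/4}/|I|\le N^{-1/5}$.

By Theorem \ref{thm:chz}, we can fix $L$ so that $\esp\norm{\tilde B\tilde B^T-\mathrm{Id}}\le1/8$. Hence $s=\min_{|v|=1}|\tilde B^Tv|$ is at least $\sqrt3/2$ with probability at least $1/2$. It is an $N^{-1/10}$-Lipschitz function of $(g_{mj})$, so
\[
\prob(s<1/2)\le\exp(-cN^{1/5})\le N^{-6}.
\]

\textit{Step 3: moving row $k$.} Let $\chi=1\wedge(4s-1)_+$ and
\[
w=\chi\sqrt{\tilde y_l/\eta_l}\;\diag\big(\sqrt{z_j}\big)\,\tilde B^T(\tilde B\tilde B^T)^{-1}\mathbf e_l\in\real^{\cC},
\]
with $w=0$ when $\chi=0$. Then $Bw=\chi\mathbf e_l$. In the operator norm, the pseudoinverse $\tilde B^T(\tilde B\tilde B^T)^{-1}$ has size $1/s$, and its derivative with respect to $\tilde B$ has size at most $2/s^2$. Its product with $\chi$ is therefore a bounded Lipschitz function of $\tilde B$, with universal constants. Since $\sum_j\norm{\partial\tilde B/\partial g_{kj}}^2\le1$, almost surely
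\begin{equation}\label{eq:w}
|w|^2+\sum_{j\in\cC}|\partial w/\partial g_{kj}|^2\lesssim\rho/|I| .
\end{equation}
Let $\delta=\sum_{j\in\cC}(w_jg_{kj}-\partial w_j/\partial g_{kj})$ be the Gaussian divergence of $w$. Then
\[
\esp\delta^2=\esp|w|^2+\esp\sum_{j,j'}\frac{\partial w_j}{\partial g_{kj'}}\frac{\partial w_{j'}}{\partial g_{kj}}\lesssim\frac\rho{|I|}.
\]

Integrate by parts in row $k$, and then apply \eqref{eq:stopped} with $\psi=w_j$. The walks in $\cW_1(k,R)$ are the steps from $k$ to $R'$. Since $Bw=\chi\mathbf e_l$, we obtain
\begin{equation}\label{eq:delta}
\esp\delta\,h(V_I^x)=\esp\chi\,\partial_eh(V_I^x)+\sum_{r\ge2}\esp\sum_{\omega\in\cW_r}c_\omega\partial_\omega h(V_I^x),
\end{equation}
where $c_\omega=\sum_{j\in\cC}w_jA_j(\omega)g_{\omega_rj}$.

\textit{Step 4: the walks of length $r\ge2$.} We have $\sum_{\omega\in\cW_r}\Lambda(\omega)c_\omega^2=w^T\Theta w$, where for $j,j'\in\cC$
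\[
\Theta_{jj'}=\sum_v\mu_{jj'}(v)g_{vj}g_{vj'},\qquad
\mu_{jj'}(v)=\sum_{\omega\in\cW_r,\ \omega_r=v}\Lambda(\omega)P_{jj'}(\omega).
\]
The first two steps contribute a factor at most $4$ to $\Lambda(\omega)$. Applying \eqref{eq:loops} to the other steps gives $\mu_{jj'}\le4\hat P_{jj'}^{r-2}P_{jj'}^2\mathbf e_k$ entrywise. By \eqref{eq:lambda},
\[
|\mu_{jj'}|^2\le16\lambda^{2r-4}P_{jj'}^4(k,k).
\]
It follows that
\[
\esp\norm{\Theta-\esp\Theta}_{S_2}^2\le2\sum_{j,j'}|\mu_{jj'}|^2\le32\lambda^{2r-4}/N\le\lambda^{2r}.
\]
The matrix $\esp\Theta$ is diagonal, with entries $\sum_v\mu_{jj}(v)$. By the choice of $\cC$, the vertices in $R$ contribute at most $\sqrt{|R|}\,|\mu_{jj}|\le4N^\alpha\lambda^r$ to this sum. For the other vertices we use \eqref{eq:loops}, then \eqref{eq:weights} with $M=\hat P_j$, and then Cauchy--Schwarz with \eqref{eq:l2}. They contribute at most $(r^Q+r)\lambda^r$. Thus $\esp\norm\Theta\le N^\alpha(C\lambda)^r$.

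Every edge of a walk in $\cW_r$ has an endpoint outside $R$, because $r\ge2$. The $c_\omega$ depend only on the variables in $I'$. So by \eqref{eq:hyp}, Lemma \ref{lem:long} applies on $I''$ with $U'=V_{I'}^x$ and $a=2N^{84\alpha}$. Together with \eqref{eq:w}, it gives
\[
\Big|\esp\sum_{\omega\in\cW_r}c_\omega\partial_\omega h(V_I^x)\Big|^2\le(CN^{85\alpha}\lambda)^r\frac\rho{|I|}\esp h(V_I^x)^2\le4^{-r}\frac\rho{|I|}\esp h(V_I^x)^2,
\]
since $85\alpha<1/20$. Now \eqref{eq:chi} follows from \eqref{eq:delta}.

Finally, if $N>x$, then $V_I^x$ contains the noise $\xi_e(I)$, which is independent of $\chi$. Integrating by parts in this noise, we get
\[
|\esp(1-\chi)\partial_eh(V_I^x)|^2\le\frac{\prob(\chi\ne1)}{|I|N^{-6}}\esp h(V_I^x)^2\le\frac1{|I|}\esp h(V_I^x)^2 .
\]
With \eqref{eq:chi}, this proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fisher}]
Fix $x\ge0$. To each edge $e$ we attach a crude and a sharp statement:
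\begin{align*}
(\mathrm C_e)&:\quad\cI_e(V_I^x)\le N_e^{10\alpha}/|I|\quad\text{whenever }|I|\ge N_e^{-4\alpha};\\
(\mathrm S_e)&:\quad\cI_e(V_I^x)\le2C_0/|I|\quad\text{whenever }|I|\ge N_e^{-\alpha}.
\end{align*}
Give $(\mathrm C_e)$ the rank $N_e$ and $(\mathrm S_e)$ the rank $N_e^{1/2}$. We prove all statements of rank greater than $x$ by downward induction on the rank, which takes finitely many values. Write $e=kl$ and $N=N_e=N_k$, and recall that $1/Q=\alpha^2$.

\textit{The crude statement.} Let $|I|\ge N^{-4\alpha}$ and $R=\{v:N_v\le N^{1+2\alpha}\}$. By \eqref{eq:scales}, $|R|\le N^{1+2\alpha}$. Let $f$ and $J$ be as in \eqref{eq:hyp}. Then $N_f>N^{1+2\alpha}$, so
\[
|J|\ge N_f^{-4\alpha/(1+2\alpha)-4\alpha^2}\ge N_f^{-4\alpha}.
\]
If $N_f\le N^8$, then $(\mathrm C_f)$ gives \eqref{eq:hyp}. If $N_f>N^8$, then $|J|\ge N_f^{-\alpha/2-4\alpha^2}\ge N_f^{-\alpha}$, and $(\mathrm S_f)$ gives \eqref{eq:hyp}. In both cases the statement used has rank greater than $N$. Since $C_0\rho\le N^{10\alpha}$, Lemma \ref{lem:step} yields $(\mathrm C_e)$.

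\textit{The sharp statement.} Let $|I|\ge N^{-\alpha}$ and $R=\{v:N_v\le N^{1/2}\}\cup\{k,l\}$. Then $|R|\le N^{1/2}$ and $\rho\le2$. Now $N_f>N^{1/2}$, so $|J|\ge N_f^{-2\alpha-4\alpha^2}\ge N_f^{-4\alpha}$. As before, \eqref{eq:hyp} follows from $(\mathrm C_f)$ if $N_f\le N^8$, and from $(\mathrm S_f)$ otherwise. The statement used has rank greater than $N^{1/2}$. Lemma \ref{lem:step} yields $(\mathrm S_e)$.

This completes the induction. The case $x=0$ is the first assertion of the proposition.

For the second assertion, add the noises $\xi_e([0,1))$ to $F$ one at a time, in order of nonincreasing scale. Consider the step at which $e$ is treated, and take $x=N_e$. Before this step, the current vector is $V^x_{[0,1)}$ plus an independent vector. In the proof of $(\mathrm C_e)$, hypothesis \eqref{eq:hyp} was checked using only ranks greater than $N_e=x$. So \eqref{eq:chi} is available with $I=[0,1)$, and we may apply it to all translates of a test function $h$ with values in $[0,1]$. The step therefore changes the expectation of $h$ by at most
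\[
\prob(\chi\ne1)+\sqrt{C\rho}\,\esp|\xi_e([0,1))|\le N_e^{-6}+N_e^{1/2}N_e^{-3}\le N_e^{-2}.
\]
Summing over $e$ and using \eqref{eq:scales} gives $\dtv(F,V_{[0,1)})\le T^2$.
\end{proof}

\section{Examples}\label{sec:examples}

We first state the two closest earlier results in our notation.

\begin{thm}[{\cite[Theorem 5]{BBH2}}]\label{thm:aniso}
Let $b_{ij}=b_j$, and let $\cE$ consist of the off-diagonal pairs. If $d^3\ll(\norm b_4/\norm b_6)^{12}$, then $\dtv(W_\cE,G_\cE)\to0$.
\end{thm}

\begin{thm}[{\cite[Theorem 2.5]{BBH1}}]\label{thm:mask}
Let $b_{ij}=1$, let $\cE$ have no loops, and let $\#H$ be the number of copies of a graph $H$ in $\cE$. Suppose that
\begin{gather*}
n\gg\#C_3,\qquad n^2\gg\#C_4+\#K_{1,2}+|\cE|,\\
n^4\gg\#K_{1,8}+(\#K_{1,4}+|\cE|)\log^8d .
\end{gather*}
Then $\dtv(W_\cE,G_\cE)\to0$.
\end{thm}

The first two conditions of Theorem \ref{thm:mask} say that $\tau_3\to0$ and $\tau_4\to0$, so Theorem \ref{thm:main} contains that result without its third condition. Our examples concern unequal variances.

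\begin{exa}\label{exa:product}
Let $b_{ij}=a_ib_j$ with $a_i>0$, and consider the whole matrix. The $a_i$ cancel, and
\[
\tau_3=d^3\big(\norm b_6/\norm b_4\big)^{12},\qquad
\tau_4=d^4\big(\norm b_8/\norm b_4\big)^{16}\le\tau_3^{4/3}.
\]
Hence
\[
\dtv(W,G)\asymp1\wedge d^{3/2}\big(\norm b_6/\norm b_4\big)^6 .
\]
In particular, Theorem \ref{thm:aniso} remains true when the diagonal is kept, as conjectured in \cite[Remark 2.5]{BBH2}.

This example also shows why Proposition \ref{prop:column} is needed. Suppose that $b_1^4/\norm b_4^4=\lambda/d$ for a small constant $\lambda$, that the other $b_j$ are equal, and that $n\gg d^3$. The distance is then of order $\lambda^{3/2}$. Without conditioning, the remainder of order $r$ for the first column would be estimated through $\one^TP_1^r\one\ge d\lambda^r$. This diverges with $d$ for every fixed $r$.
\end{exa}

\begin{exa}\label{exa:hub}
Let $d\ge3$ and $b_{ij}=1$, except for one entry $b_{11}^2=\theta\ge1$. Consider the off-diagonal part. Every triangle has weight $1/n$, whatever the value of $\theta$. A closed walk of length four has weight $1/n^2$, unless it passes twice through vertex $1$. Thus
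\[
\tau_3=\frac{d(d-1)(d-2)}n,\qquad
\tau_4\asymp\frac{d^4}{n^2}+\frac{d^2(n-1+\theta^2)^2}{(n-1+\theta)^4},
\]
and
\[
\dtv(W_\cE,G_\cE)\asymp1\wedge\Big(\frac{d^{3/2}}{\sqrt n}+\frac{d\,\theta^2}{(n+\theta)^2}\Big).
\]
When $n\gg d^3$, one large variance destroys Gaussianity precisely when $\theta$ reaches the order $n/\sqrt d$. The parameter $\tau_3$ does not see this transition.

Here the fourth-moment excess $\esp|F|^4-\esp|Z|^4$ used in \cite{NPS} gives a different threshold. It is the sum over $e,f$ of the joint cumulants of $(F_e,F_e,F_f,F_f)$, which are nonnegative. The pairs of edges at vertex $1$ contribute at least $cd^2\theta^2/(n+\theta)^2$. So for $n\gg d^3$ and $n/d\ll\theta\ll n/\sqrt d$, the excess diverges while the distance tends to zero.
\end{exa}

\begin{exa}\label{exa:design}
Suppose that each sample is observed on only $k$ coordinates, so that $b_{ij}\in\{0,1\}$. Take a family of $k$-element subsets of $[d]$, with $k\ge3$, in which every pair lies in exactly one subset. Let each subset be the support of $m$ columns, so that $n\asymp md^2/k^2$.

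A closed walk of length $r$ has weight zero unless it stays in one subset, and then its weight is at most $m^{2-r}$. Equality holds for a triangle with distinct vertices. Hence $\tau_3\asymp d^2k/m$ and $\tau_4\lesssim d^2k^2/m^2\lesssim\tau_3^2$. We obtain
\[
\dtv(W,G)\asymp1\wedge\frac{d^2}{\sqrt{nk}}.
\]
The threshold $n\asymp d^4/k$ moves from $d^3$ to $d^4$ as the samples become sparse.

Now let every pair be the support of $m$ columns and every singleton the support of $m'$ columns. The same count gives $\tau_3\asymp d^2/(md+m')$ and $\tau_4\asymp d^2/m^2$. If $m'\gg m^2$, then $\tau_4$ is the dominant parameter, although the whole matrix is observed.
\end{exa}

\section{Lower bounds}\label{sec:lower}

We keep the normalization of Section \ref{sec:proofs}, but $T$ is now arbitrary. Our test statistic is a weighted version of the statistics of degree three and four in \cite{BDER,BBH1}. We do not need to compute its variance under $F$. Instead we use two facts about a nonzero polynomial $q$ of degree at most $8$ in independent standard Gaussian variables:
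\begin{equation}\label{eq:cw}
\norm q_{L^4}\lesssim\norm q_{L^2},\qquad\prob(|q|\le a)\lesssim\big(a/\norm q_{L^2}\big)^{1/8}\quad(a>0).
\end{equation}
The first is hypercontractivity, and the second is the Carbery--Wright inequality \cite{CW}.

\begin{lemma}\label{lem:stat}
There is a polynomial $\phi$ of degree at most $4$ on $\real^\cE$ such that
\[
\esp\phi(Z)=0,\qquad\esp\phi(Z)^2=1,\qquad\esp\phi(F)\ge\sqrt T/8 .
\]
\end{lemma}

\begin{proof}
Regard $z\in\real^\cE$ as a symmetric matrix, and let $g_j=(g_{ij})_i$. Then $2\langle z,Y_j\rangle=g_j^T(A_j\circ z)g_j-\Tr(A_j\circ z)$. So for small $z$,
\[
\log\esp e^{\langle z,F\rangle-|z|^2/2}=\sum_{r\ge3}\frac1{2r}\sum_{\substack{\omega\text{ closed}\\ \text{of length }r}}\Big(\sum_jA_j(\omega)\Big)z_{e_1}\cdots z_{e_r}=:\sum_\nu\kappa_\nu z^\nu .
\]
The Hermite polynomials are defined by $e^{\langle z,y\rangle-|z|^2/2}=\sum_\nu H_\nu(y)z^\nu/\nu!$. Comparing coefficients gives $\esp H_\nu(F)=\nu!\,\kappa_\nu$ for multi-indices $\nu$ of degree $3$ or $4$. Summing over these $\nu$, put
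\[
\kappa^2=\sum_\nu\nu!\,\kappa_\nu^2,\qquad\phi=\kappa^{-1}\sum_\nu\kappa_\nu H_\nu .
\]
Then $\phi(Z)$ has mean $0$ and variance $1$, and $\esp\phi(F)=\kappa$. All walks have nonnegative weights, so $\kappa^2\ge T_3/36+T_4/64$.
\end{proof}

The next proposition completes the proof of Theorem \ref{thm:main}.

\begin{propo}
We have $1-\dtv(F,Z)\lesssim T^{-1/17}$ and $\dtv(F,Z)\gtrsim1\wedge\sqrt T$.
\end{propo}

\begin{proof}
Let $m=\norm{\phi(F)}_{L^2}$, so that $m\ge\sqrt T/8$. The variable $\phi(F)$ is a polynomial of degree at most $8$ in $(g_{ij})$. By \eqref{eq:cw} and Chebyshev's inequality,
\[
1-\dtv(F,Z)\le\prob(|\phi(F)|\le a)+\prob(|\phi(Z)|>a)\lesssim(a/m)^{1/8}+a^{-2}.
\]
Taking $a=m^{1/17}$ gives $1-\dtv(F,Z)\lesssim m^{-2/17}$. This proves the first claim.

For the second, we may assume that $\dtv(F,Z)\le1/2$. The last bound then gives $m\lesssim1$. By \eqref{eq:cw}, both $\phi(F)$ and $\phi(Z)$ have bounded fourth moments. Let $f$ and $\gamma$ be the densities of $F$ and $Z$ with respect to a common dominating measure. Split according to whether $|\phi|\le a$, and apply Cauchy--Schwarz on the complement:
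\begin{align*}
\frac{\sqrt T}8\le\int\phi\,(f-\gamma)
&\le2a\,\dtv(F,Z)+\dhe(F,Z)\Big(2\int_{|\phi|>a}\phi^2(f+\gamma)\Big)^{1/2}\\
&\le2a\,\dtv(F,Z)+\frac Ca\,\dhe(F,Z).
\end{align*}
By Section \ref{sec:proofs}, $\dhe(F,Z)\lesssim\sqrt T$. Choosing $a$ to be a large universal constant gives $\dtv(F,Z)\gtrsim\sqrt T$.
\end{proof}

\end{document}
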